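# Exact Gaussian approximation rates for high-dimensional inference on jumps in nonparametric time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the maximum of $N$ standardized local linear jump estimators is approximated by the maximum of independent Gaussians. The series may be serially dependent, strongly cross-sectionally dependent and driven by latent variables. With sample size $T$, bandwidth $b$, $L=\log(NT)$ and sub-exponential errors, the Kolmogorov distance under the null hypothesis is at most a constant multiple of
$$Tb^5L+b^2L^2+\frac{\kappa^2L^3+L^2}{Tb},$$
where $\kappa$ measures the imbalance in skewness across the threshold. We also obtain the rate for arbitrary jumps, and both rates are attained when $N$ grows at least polynomially. For polynomial $N$, the best null rate is $T^{-2/3}$ up to logarithms. The existing theorem for this model gives $T^{-1/9}$, and sharp general-purpose Berry–Esseen bounds cannot give better than $T^{-1/3}$. No Cramér condition is imposed on the errors.

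## 1 Introduction

Tests that scan a large panel for a discontinuity often use the largest of many standardized estimates, whose distribution depends on the dependence within and between the series. Chen, Keilbar, Su and Wang (2023), henceforth CKSW, study this problem in the model
$$Y_{jt}=h_j(X_{jt},U_{jt})+\tau_j(X_{jt},U_{jt})\mathbf 1_{\{X_{jt}\ge0\}}+\sigma_j(X_{jt},U_{jt})\epsilon_{jt},\qquad j\le N,\ t\le T,\tag{1}$$
where $U_{jt}$ is latent. Their main result, Theorem 3.1, states that localization in $X_{jt}$ removes both kinds of dependence, so that critical values can be taken from independent Gaussians. It extends whitening by windowing (Hart, 1996) to the cross section.

We make two contributions. The first is the exact order of the error in this approximation. The table compares the bounds for polynomial $N$, with $n=Tb$ and logarithms omitted.

| Result | Error bound | Best over $b$ |
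|---|---|---|
| CKSW, Theorem 3.1 (main terms) | $n^{-1/6}+b^{1/3}+(Tb^5)^{1/2}$ | $T^{-1/9}$ |
| Limit of general Berry–Esseen bounds | $n^{-1/2}+b+(Tb^5)^{1/2}$ | $T^{-1/3}$ |
| This paper, arbitrary jumps | $\kappa n^{-1/2}+n^{-1}+b+(Tb^5)^{1/2}$ | $T^{-1/2}$ if $\kappa\lesssim b^{1/2}$ |
| This paper, null hypothesis | $n^{-1}+b^2+Tb^5$ | $T^{-2/3}$ |

The second contribution is the tool behind these rates. Lemma A.2 converts estimates of low-dimensional Laplace transforms into expansions that are uniform over all rectangles in $\mathbb R^N$, without logarithmic loss. It assumes no independence. This matters because the latent volatility makes our statistic bilinear in the innovations.

Three lines of work are closest to ours. The first is Gaussian approximation over rectangles, developed by Chernozhukov, Chetverikov and Kato (2017). Chernozhukov, Chetverikov, Kato and Koike (2026a) obtain the sharp rate $(\log^3N/n)^{1/2}$ for $n$ bounded independent vectors. Under a correlation gap, and with third moments at most $\kappa$, the same authors (2026b) obtain
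$$(\log N/n)^{1/2}+\kappa(\log^3N/n)^{1/2}+\log^2N/n.$$
They also show that changing the covariance costs its largest entrywise change times $\log N$. Their result extends the range $\log N=o(\sqrt n)$ of Das and Lahiri (2020) to dependent coordinates. The skewness, covariance and fourth-order terms in our bound (3) have the same form as theirs. However, their first term is unavoidable in their class, and the covariances in model (1) can be of order $b$. This explains the second row of the table. We remove the first term and, under the null, square all the first-order terms.

The second line is high-dimensional Edgeworth expansion. Koike (2024) treats independent vectors with Stein kernels. Jirak and Peer (2027) treat i.i.d. vectors of polynomial dimension with weakly dependent coordinates and a Cramér condition. They show that odd-order terms cancel for the absolute maximum, as they do in one dimension (Hall, 1992). They also describe work of Das that expands rectangle probabilities by inclusion–exclusion, a device we use as well. These results do not cover serially dependent, possibly discrete innovations with latent volatility.

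The third line is higher-order theory for a single kernel estimator (Hall, 1991; Calonico, Cattaneo and Farrell, 2022). We borrow from Hall (1991) and Klartag and Sodin (2012) the idea that continuously distributed weights can replace a Cramér condition.

Section 2 defines the statistic, Section 3 states the results and Section 4 concludes. All proofs are in the Supplementary Materials.

*Notation.* We write $|\cdot|_p$ for vector norms, $\|\cdot\|_q$ for moment norms and $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Positive constants $c,C$, and those implicit in $O$, $\lesssim$ and $\asymp$, depend only on the kernel and on the fixed constants in the assumptions and statements. Throughout, $T\ge3$, $b\le1$, $n=Tb$, $\ell=\log(eN)$ and $L=\log(NT)$.

## 2 Model Setup and Test Statistic

### 2.1 Model Setup

As in CKSW, let $(\iota_t)$, $(\tilde\iota_t)$ and $(\eta_t)$ be three mutually independent i.i.d. sequences, and let
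$$X_{jt}=H_j(\iota_t,\iota_{t-1},\dots),\qquad U_{jt}=\tilde H_j(X_{jt},\tilde\iota_t),\qquad \epsilon_{jt}=\sum_{k\ge0}A_{kj}^\top\eta_{t-k}.$$
The vectors $\eta_t$ and $A_{kj}$ may have any finite dimension, and $A_{kj}=0$ for $k<0$. Put $\mathcal F_t=\sigma(\iota_s:s\le t)$. Subtracting the conditional mean given $X_{jt}$ turns (1) into
$$Y_{jt}=f_j(X_{jt})+\gamma_j\mathbf 1_{\{X_{jt}\ge0\}}+e_{jt},\qquad e_{jt}=\xi_{jt}+\sigma_{jt}\epsilon_{jt}.\tag{2}$$
Here $f_j$ is continuous at zero, $\sigma_{jt}=\tilde\sigma_j(X_{jt},\tilde\iota_t)$, and $\xi_{jt}=\xi_j(X_{jt},\tilde\iota_t)$ with $\mathbb E\xi_j(x,\tilde\iota_t)=0$.

### 2.2 Hypotheses and Estimators

The null hypothesis is $H_0:\gamma_1=\dots=\gamma_N=0$. For a kernel $K$ and bandwidths $b_j$, let $x_{jt}=X_{jt}/b_j$ and $s^\pm_{jl}=\sum_{t:\pm x_{jt}>0}x_{jt}^lK(x_{jt})$. The local linear estimator is $\hat\gamma_j=\sum_tw_{jt}Y_{jt}$, where
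$$w_{jt}=\pm K(x_{jt})\frac{s^\pm_{j2}-s^\pm_{j1}x_{jt}}{s^\pm_{j0}s^\pm_{j2}-(s^\pm_{j1})^2}\qquad\text{for }\pm x_{jt}>0.$$
The variance, statistic and drift of CKSW are
$$v_j^2=Tb_j\sum_tw_{jt}^2\operatorname{Var}(e_{jt}\mid\mathcal F_T),\qquad \mathcal I=\max_j\frac{\sqrt{Tb_j}\,|\hat\gamma_j|}{v_j},\qquad d_j=\frac{\sqrt{Tb_j}\,\gamma_j}{v_j}.$$
They may be defined arbitrarily when a denominator vanishes. With $Z\sim N(0,I_N)$ independent of the data, we study
$$\Delta=\sup_u\big|\mathbb P(\mathcal I\le u)-\mathbb P(|Z+d|_\infty\le u)\big|.$$

Let $K_l^\pm=\int_{\pm x>0}x^lK(x)\,dx$. The signed equivalent kernel is
$$K^*(x)=\pm K(x)\frac{K_2^\pm-K_1^\pm x}{K_0^\pm K_2^\pm-(K_1^\pm)^2}\qquad\text{for }\pm x>0,$$
and it satisfies $\int K^*=0$. Let $\kappa$ be an upper bound for
$$\max_j\Big|\int K^*(x)^3\,\mathbb E(e_{jt}^3\mid X_{jt}=b_jx)\,dx\Big|.$$
Bounded third moments allow $\kappa=O(1)$. If $K$ is even then $K^*$ is odd, so one can take $\kappa=O(b)$ whenever the conditional third moments are Lipschitz across the threshold. The errors themselves may be skewed.

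## 3 Main Theorems

### 3.1 Assumptions

All conditions hold uniformly in $j$, $t$ and $|x|\le b_j$. Let $g_{jt}$ be the conditional density of $X_{jt}$ given $\mathcal F_{t-1}$.

**Assumption 1 (Moment).** The coordinates of $\eta_t$ are i.i.d. with mean zero and variance one, and one of the following holds:

(i) $\|\eta_{11}\|_q+\|\xi_j(x,\tilde\iota_1)\|_q\le C$ for some $q>2$;

(ii) $\|\eta_{11}\|_{\psi_1}+\|\xi_j(x,\tilde\iota_1)\|_{\psi_1}\le C$.

**Assumption 2 (Dependence).**

(i) Let $g^{(k)}_{jt}$ be $g_{jt}$ with $\iota_{t-1-k}$ replaced by an independent copy, as in Wu (2005). The numbers $\theta_k=\sup_t\|\max_j|g_{jt}(0)-g_{jt}^{(k)}(0)|\|_2$ satisfy $\sum_{k\ge0}\theta_k\le C$.

(ii) $\operatorname{Var}(\epsilon_{jt})\ge c$, and for some $\beta\in(0,1]$ we have $\sum_{k\ge m}|A_{kj}|_2\le C(m\vee1)^{-\beta}$ for all $m\ge0$.

**Assumption 3 (Densities).** We have $g_{jt}(x)\le C$, $|g_{jt}(x)-g_{jt}(0)|\le Cb$ and $\mathbb Eg_{jt}(0)\ge c$. For $j\ne k$, the conditional density of $(X_{jt},X_{kt})$ given $\mathcal F_{t-1}$ is at most $C$.

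**Assumption 4 (Smoothness).**

(i) $f_j(x)=f_j(0)+f_j^\pm x+O(x^2)$ for $\pm x\ge0$, and $c\le\tilde\sigma_j(x,\cdot)\le C$.

(ii) For every $\iota$, the function $\tilde\sigma_j(\cdot,\iota)$ is $C$-Lipschitz on $[-b_j,b_j]$.

**Assumption 5 (Kernel and bandwidth).** The kernel is bounded, nonnegative, supported on $[-1,1]$ and continuously differentiable on $(0,1)$, with $K_0^\pm>0$. Also $cb\le b_j\le b$.

These follow the assumptions of CKSW. We make explicit an upper bound on the volatility and a lower bound on $\operatorname{Var}(\epsilon_{jt})$, which their proof uses, and we take $K'$ continuous on $(0,1)$. There are two substantive additions. The tail condition on $\xi_j$ in Assumption 1(ii) cannot be replaced by finitely many moments (Remark 3). Assumption 4(ii) holds in their simulation designs, and Remark 2 gives a bound without it.

### 3.2 Gaussian Approximation Results

Define
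$$\delta_1=(Tb^5\ell)^{1/2},\qquad \delta_2=bL,\qquad \delta_3=\kappa\Big(\frac{L^3}{n}\Big)^{1/2},\qquad \delta_4=\frac{L}{\sqrt n},\qquad \delta=\sum_{i=1}^4\delta_i.$$
The four terms measure bias, residual dependence, skewness and fourth-order effects.

**Theorem 3.1 (Gaussian approximation).** *Under Assumptions 1(ii) and 2–5, for arbitrary jumps,*
$$\Delta\le C(\delta_1+\delta_2+\delta_3+\delta_4^2).\tag{3}$$
*Under $H_0$,*
$$\Delta\le C(\delta_1^2+\delta_2^2+\delta_3^2+\delta_4^2).\tag{4}$$

Neither bound can be improved, even by a logarithm.

**Theorem 3.2 (Optimality).** *Let $K$ satisfy Assumption 5, be even, and have $\int_0^1(K^*)^3\ne0$, as the uniform kernel does. Fix $a>0$. There are $c,\delta_0>0$ such that the following holds whenever $N\ge T^a$, $\kappa\in[0,1]$ and $\delta\le\delta_0$. Consider the models that have $b_j=b$, have skewness index at most $\kappa$, and satisfy Assumptions 1(ii) and 2–4 with fixed absolute constants. One of them has*
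$$\Delta\ge c(\delta_1+\delta_2+\delta_3+\delta_4^2),$$
*and one of them satisfies $H_0$ and has*
$$\Delta\ge c(\delta_1^2+\delta_2^2+\delta_3^2+\delta_4^2).$$

**Theorem 3.3 (Finite moments).** *Let Assumptions 1(i) and 2–5 hold, and set $\kappa=0$ if $q\le3$. For every fixed $a>0$, (3) and (4) hold with $CNn^{1-q/2}T^a$ added to the right-hand sides.*

**Remark 1 (Relative rates of $N$ and $T$).** If $\kappa\lesssim b^{1/2}$, then $\delta_3^2\lesssim\delta_2\delta_4^2$. Taking $b=T^{-1/3}$ in Theorem 3.1 therefore permits $\log N=o(T^{1/3})$. The bound of CKSW requires $\log N=o(T^{1/9})$ at its best bandwidth. Their terms involving the decay exponents of the dependence do not appear in our bounds.

**Remark 2 (Rough volatility).** Without Assumption 4(ii), bound (3) holds with the additional term $C(\ell/n)^{1/2}\log^3T$. See the end of Section A.1.3.

**Remark 3 (The moment term).** A term like the one in Theorem 3.3 is necessary, and it is missing from the finite-moment bound of CKSW. Take an i.i.d. uniform design and i.i.d. standardized Student errors with five degrees of freedom. Let $b=T^{-1/4}$ and $N=T^2$. Their bound tends to zero with $q=4$ and $\beta=1$.

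With probability tending to one, every series has at least $cn$ standardized weights of size at least $cn^{-1/2}$. By Lévy's inequality, each standardized estimate then exceeds $\log T$ in modulus with conditional probability at least $cn^{-3/2}\log^{-5}T$. These events are conditionally independent and $Nn^{-3/2}=T^{7/8}$, so $\Delta\to1$. The same happens when $\epsilon_{jt}$ is Gaussian and $\xi_{jt}$ is Student. Jirak and Peer (2027) identify the corresponding term for i.i.d. sums.

### 3.3 Key Intuition on the Dependence Structure

Two different observations both fall in their windows with probability $O(b^2)$, while one does so with probability of order $b$. The resulting correlations are $O(b)$, which gives $\delta_2$.

Under $H_0$, the acceptance region is invariant under a sign change of any one coordinate. This cancels the first-order effects of bias, skewness and cross-sectional correlation. Serial correlation changes the marginal variances, so symmetry does not remove it. Its first-order effect cancels after averaging over the design, because $\int K^*=0$.

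Finally, the weights vary continuously with the design. The estimator therefore has no lattice effect of order $n^{-1/2}$, even when the innovations take only two values.

## 4 Conclusion

Independent Gaussian critical values are second-order accurate for the maximal jump statistic, and Theorems 3.1 and 3.2 give their exact worst-case error. Like Theorem 3.1 of CKSW, our results concern known thresholds and the standardization $v_j$. We do not claim the same rates when $v_j$ is estimated.

# Supplementary Materials

## A Proofs of the Main Results

The upper bounds are trivial unless $\delta$ is below a small constant, which we assume from now on. The symbol $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly over the models. Put
$$\rho=b+L/n,\qquad \varsigma=b+(L/n)^{1/2}.$$
Then $\rho\le\varsigma$, $\rho L\le\delta$, $\varsigma\sqrt L\le\delta$ and $n\ge L^2/\delta^2$. A subscript $X$ denotes conditioning on $\mathcal F_T$.

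### A.1 Proof of Theorem 3.1

#### A.1.1 Outline of the Proof

Let $\omega_{jt}=\sqrt{Tb_j}\,w_{jt}/v_j$. Then $\mathcal I=|S+d|_\infty$, where
$$S_j=\mu_j+\sum_t\omega_{jt}e_{jt},\qquad \mu_j=\sum_t\omega_{jt}f_j(X_{jt}).$$
Put $\Sigma=\operatorname{Cov}_X(S)$ and $\chi_j=\sum_t\omega_{jt}^3\mathbb E_Xe_{jt}^3$. For $\zeta\in\mathbb C^N$, define
$$Q(\zeta)=\mu^\top\zeta+\tfrac12\zeta^\top(\Sigma-I)\zeta+\tfrac16\sum_j\chi_j\zeta_j^3.$$
We show that the conditional Laplace transform of $S$ is close to $\exp\{\zeta^\top\zeta/2+Q(\zeta)\}$ and decays in imaginary directions. Lemma A.2 then gives an expansion over rectangles with remainder $O(\delta^2)$, from which both bounds follow. The lemmas are proved in Section B.

#### A.1.2 Lemmas on Gaussian Approximation

Let $\mathrm{He}_k$ be the probabilists' Hermite polynomials. For a polynomial $\Pi(\zeta)=\sum_\alpha c_\alpha\zeta^\alpha$, let $\mathcal E_\Pi$ be the signed measure with density $\sum_\alpha c_\alpha\prod_j\mathrm{He}_{\alpha_j}(x_j)\phi(x_j)$. Its Laplace transform is $\Pi(\zeta)e^{\zeta^\top\zeta/2}$, and $\mathcal E_1$ is the law of $Z$.

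For a rectangle $R=\prod_jR_j$, put $p_j=\mathbb P(Z_j\notin R_j)$, $\bar p_j=p_j+1/N$ and $\lambda=\sum_jp_j$. Let $R^w$ be obtained by moving every endpoint outwards by $w\in\mathbb R$. The first lemma is a version of the Gaussian derivative bounds of Bentkus (1990).

**Lemma A.1.** *For fixed $k\ge1$ and $r\ge0$, we have $|\int_{R_j}\mathrm{He}_k\phi|\le C\ell^{k/2}\bar p_j$, and*
$$\sum_{|\alpha|=r}|\mathcal E_{\zeta^\alpha}(R)|\le C\ell^{r/2}e^{-\lambda/2},\qquad \sum_{|\alpha|=r}|\mathcal E_{\zeta^\alpha}(R^w)-\mathcal E_{\zeta^\alpha}(R)|\le C|w|\ell^{(r+1)/2}.$$

**Lemma A.2 (From Laplace transforms to rectangles).** *For each $A>0$ there are $C$ and $\Gamma_0$, depending only on $A$, with the following property. Let $\Gamma\ge\Gamma_0$ and $M=\lceil\log^2\Gamma\rceil$. Let $W$ be a random vector in $\mathbb R^N$, and put $\Psi(\zeta)=e^{-\zeta^\top\zeta/2}\,\mathbb Ee^{\zeta^\top W}$. Suppose that:*

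*(a) $\Psi$ exists and $|\Psi(\zeta)|\le2$ for all complex $\zeta$ with $|\zeta|_1\le\Gamma\sqrt\ell$;*

*(b) for every set $J$ of at most $M$ coordinates and every $\theta\in\mathbb R^J$ with $|\theta|_\infty\le2\sqrt\ell$,*
$$\int_{y\in\mathbb R^J,\ |y|_1>\Gamma\sqrt\ell/2}\big|\mathbb Ee^{(\theta+\mathrm iy)^\top W_J}\big|\,dy\le e^{|\theta|_2^2/2-M}.$$

*Then, for every polynomial $\Pi$ of degree at most six,*
$$\sup_R|\mathbb P(W\in R)-\mathcal E_\Pi(R)|\le C\Big\{\Gamma^{-A}+\sup_{|\zeta|_1\le\sqrt\ell}|\Psi(\zeta)-\Pi(\zeta)|\Big\}.$$

#### A.1.3 Main Steps of the Proof

Let $\mathbf 1_{jt}=\mathbf 1\{|x_{jt}|\le1\}$ for $1\le t\le T$, and set it to zero for other $t$. Define
$$G_j=\frac1T\sum_tg_{jt}(0),\qquad \nu_j=\int K^*(x)^2\operatorname{Var}(e_{jt}\mid X_{jt}=b_jx)\,dx\asymp1.$$
Take $\Gamma=\delta^{-1/4}$, $M=\lceil\log^2\Gamma\rceil$ and $F=\sqrt n\,\rho^{-1-\beta/4}$. Then $F\le T^2$, $ML=o(n)$, and $M\rho^a=o(1)$ for every fixed $a>0$.

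**Lemma A.3 (Properties of the design).** *There is $\mathcal A\in\mathcal F_T$ with $\mathbb P(\mathcal A^c)\le CL/T$ on which the following hold for all $j$.*

*(a) $\sum_t\mathbf 1_{jt}\le Cn$, and $\sum_t\mathbf 1_{jt}\mathbf 1_{k,t+m}\le Cn\rho$ whenever $(k,m)\ne(j,0)$.*

*(b) $G_j\asymp1$, $s_{jl}^\pm=Tb_j\{G_jK_l^\pm+O(\varsigma)\}$ for $l\le2$, $v_j^2=\nu_j/G_j+O(\varsigma)$, and*
$$\omega_{jt}=(Tb_jG_j\nu_j)^{-1/2}\{K^*(x_{jt})+O(\varsigma)\}\mathbf 1_{jt}.$$

*(c) $|\mu_j|\le C(Tb^5)^{1/2}$, $|\chi_j|\le C(\kappa+\varsigma)n^{-1/2}$, and all entries of $\Sigma-I$ are $O(\rho)$.*

*Moreover, $|\mathbb E\{(\Sigma_{jj}-1)\mathbf 1_{\mathcal A}\}|\le C\varsigma^2$. This remains true if an event of probability $O(1/T)$ is removed from $\mathcal A$.*

**Lemma A.4 (Laplace transform).** *On $\mathcal A$, if $1\le z\le\Gamma\sqrt\ell$ and $|\zeta|_1\le z$, then*
$$\Psi_S(\zeta):=e^{-\zeta^\top\zeta/2}\,\mathbb E_Xe^{\zeta^\top S}=\exp\big\{Q(\zeta)+O\big((\rho^2+n^{-1})z^4\big)\big\}.$$
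*The term $\rho^2$ may be omitted if $A_{kj}=0$ for $k\ge1$ and $\mathbb E_X(e_{jt}e_{kt}e_{lt})=0$ unless $j=k=l$.*

**Lemma A.5 (Fourier decay).** *After removing an $\mathcal F_T$-event of probability $O(1/T)$ from $\mathcal A$, the following holds on $\mathcal A$. If $|J|\le M$ and $\theta,y\in\mathbb R^J$ satisfy $|\theta|_\infty\le2\sqrt\ell$ and $|y|_\infty\le F$, then*
$$\big|\mathbb E_Xe^{(\theta+\mathrm iy)^\top S_J}\big|\le Ce^{|\theta|_2^2/2}\exp\{-c\min(|y|_\infty^2,n)\}.$$

**Proof of Theorem 3.1.** Fix a design in $\mathcal A$.

*Step 1: smoothing.* Let $k_0=\lceil3M\log T\rceil$. Let $V_1,\dots,V_N$ be independent of each other and of the data, each a sum of $k_0$ independent uniform variables on $[-3/F,3/F]$. Then $|V|_\infty\le w:=3k_0/F$, and
$$w\sqrt\ell\le CM\rho^{\beta/4}\,(\rho L)(L/n)^{1/2}=o(\delta^2).$$
We apply Lemma A.2 to $W=S+V$.

For $|\zeta|_1\le\Gamma\sqrt\ell$, Lemma A.3(c) gives $|Q(\zeta)|\le C\delta\Gamma^3$. The remainder in Lemma A.4 is $O(\delta^2\Gamma^4)$, and $\mathbb Ee^{\zeta^\top V}=1+O(w^2|\zeta|_1^2)$. Hence $\Psi=1+o(1)$ there, which gives (a).

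For real $\theta$ and $y$, the explicit transform of the uniform law gives
$$|\mathbb Ee^{(\theta+\mathrm iy)V_1}|\le e^{w|\theta|}\min\{1,(F/(3|y|))^{k_0}\}.$$
Use Lemma A.5 on $|y|_\infty\le F$ and this bound elsewhere. Note that $Mw\sqrt\ell=o(1)$, and that $|y|_\infty\ge\Gamma/(2M)$ on the domain of integration. The integral in (b) is therefore at most
$$Ce^{|\theta|_2^2/2}\big\{(CM)^Me^{-c\Gamma^2/M^2}+(2F)^Me^{-cn}+M(2F)^M3^{-k_0}\big\}.$$
Each term in braces is $o(e^{-M})$, so (b) holds.

*Step 2: the expansion.* We have
$$\mathbb P_X(W\in R^{-w})\le\mathbb P_X(S\in R)\le\mathbb P_X(W\in R^w).$$
Let $\Pi$ have degree at most six and be bounded by a constant on $|\zeta|_1\le\sqrt\ell$. By Cauchy's estimate its coefficients are $O(\ell^{-|\alpha|/2})$. Lemma A.1 then gives $|\mathcal E_\Pi(R^{\pm w})-\mathcal E_\Pi(R)|\le Cw\sqrt\ell$. Lemma A.2 with $A=12$ yields
$$\sup_R|\mathbb P_X(S\in R)-\mathcal E_\Pi(R)|\le C\sup_{|\zeta|_1\le\sqrt\ell}|\Psi_S-\Pi|+o(\delta^2).\tag{5}$$
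On this ball $Q=O(\delta)$ and $\Psi_S=1+Q+O(\delta^2)$. Therefore
$$\sup_R|\mathbb P_X(S\in R)-\mathcal E_1(R)-\mathcal E_Q(R)|\le C\delta^2.\tag{6}$$

*Step 3: arbitrary jumps.* By Lemmas A.1 and A.3(c),
$$|\mathcal E_Q(R)|\le C\{\delta_1+\rho L+(\kappa+\varsigma)L^{3/2}n^{-1/2}\}\le C(\delta_1+\delta_2+\delta_3+\delta_4^2).$$
Take $R=\prod_j[-u-d_j,u-d_j]$ in (6) and average over the design. Since $\mathbb P(\mathcal A^c)\le C\delta_4^2$, this proves (3).

*Step 4: the null.* For $R=[-u,u]^N$, we have $\mathcal E_{\zeta^\alpha}(R)=0$ unless every $\alpha_j$ is even. Thus
$$\mathcal E_Q(R)=\tfrac12\sum_j(\Sigma_{jj}-1)\,\mathcal E_{\zeta_j^2}(R).$$
The factors $\mathcal E_{\zeta_j^2}(R)$ are deterministic, and their absolute values sum to at most $C\ell$. The last part of Lemma A.3 gives $|\mathbb E\{\mathcal E_Q(R)\mathbf 1_{\mathcal A}\}|\le C\varsigma^2\ell\le C\delta^2$. Averaging (6) proves (4). ∎

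**Proof of Remark 2.** In Steps 1–3, Assumption 4(ii) enters only through the part of Lemma A.5 with $|y|_\infty>c_1\sqrt n$, where $c_1$ is the constant in Section B.5. Take $F=c_1\sqrt n$ and add $(\ell/n)^{1/2}\log^3T$ to the definition of $\delta$. Then $w\sqrt\ell\le C(\ell/n)^{1/2}\log^3T\le C\delta$. Conditions (a) and (b) are verified as before, and (6) acquires the additional term $Cw\sqrt\ell$. ∎

### A.2 Proof of Theorem 3.2

Let $X_{jt}=\mathsf s_t\mathsf u_{jt}$, where the $\mathsf s_t$ are fair signs, the $\mathsf u_{jt}$ are uniform on $[0,1]$, and all are independent. Assumptions 2(i) and 3 hold, and $G_j=1/2$. Unless stated otherwise, take $f_j=0$, $\xi_{jt}=0$, $\sigma_{jt}=1$ and i.i.d. standard normal $\epsilon_{jt}$. Exceptional designs have probability $O(L/T)=o(\delta_4^2)$ and may be ignored. Also $\ell\asymp L$, because $N\ge T^a$.

*The fourth-order term.* Let $\gamma=0$, and let the $\sigma_{jt}^2$ be i.i.d. uniform on $\{1/2,3/2\}$. Given the design, the $S_j$ are independent normal scale mixtures with variances $B_j=\sum_t\omega_{jt}^2\sigma_{jt}^2$. Each $B_j$ lies in $[1/2,3/2]$, is symmetric about one, and has variance $\frac14\sum_t\omega_{jt}^4\ge c/n$.

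Choose $x$ with $2N\bar\Phi(x)=1$, so that $x^2\asymp L$. The second derivative of $v\mapsto\bar\Phi(x/\sqrt v)$ is
$$\tfrac14xv^{-5/2}(x^2/v-3)\phi(x/\sqrt v).$$
It is nonnegative on $[1/2,3/2]$ and at least $cx^4\bar\Phi(x)$ on $[1,3/2]$. Taylor's formula gives $\mathbb P_X(|S_j|>x)\ge(1+c\delta_4^2)/N$. Multiplying the complementary probabilities over $j$ shows that $\Delta\ge c\delta_4^2$.

Let $\delta_*=\max(\delta_1,\delta_2,\delta_3)$, and let $C_1$ be a large constant. The example above proves the first claim if $\delta_*\le C_1\delta_4^2$, and the second if $\delta_*\le C_1\delta_4$. In the remaining cases we choose a model according to which term equals $\delta_*$.

1. *Bias.* Take $f_j(x)=x|x|$. By Cauchy–Schwarz, $(K_2^+)^2<K_1^+K_3^+$, so $\int K^*(x)x|x|\,dx<0$. Lemma A.3(b) and (8) below give $-\mu_j\asymp(Tb^5)^{1/2}$.

2. *Correlation.* Take $\epsilon_{jt}=\eta_t$, one standard normal variable shared by all series. Since $K^*$ is odd, $\mathbb E\{K^*(x_{jt})K^*(x_{kt})\}=b^2$ for $j\ne k$. In this case $Tb^2\ge C_1L$. Bernstein's inequality and Lemma A.3(a,b) give $\Sigma_{jk}\asymp b$ for all $j\ne k$.

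3. *Skewness.* Take $\xi_{jt}=\operatorname{sign}(X_{jt})U_{jt}$, where the $U_{jt}$ are i.i.d., bounded and centered, with third moment a small constant multiple of $\kappa$. The skewness index is at most $\kappa$. By Lemma A.3(b) and (8), the $\chi_j$ have a common sign and $|\chi_j|\asymp\kappa n^{-1/2}$.

In each model the other coefficients of $Q$ vanish.

*Arbitrary jumps.* By Lemma A.3(b), a common deterministic jump can be chosen so that $d_j=1+O(\varsigma)$. Choose $x$ with $N\bar\Phi(x)=1$, and let $R=\prod_j[-u-d_j,u-d_j]$ with $u=x+1$. Since $\varsigma x=o(1)$, a monomial of bounded degree involving $m$ coordinates satisfies
$$\mathcal E_{\zeta^\alpha}(R)=(-1)^m\{e^{-1}+o(1)\}\,x^{|\alpha|}N^{-m}.\tag{7}$$
So $\mathcal E_Q(R)$ has a fixed sign and modulus at least $c\delta_*$. The remainder in (6) is $O(\delta_*^2+\delta_4^2)$, which is less than half of this when $C_1$ is large and $\delta_0$ is small. Hence $\Delta\ge c\delta_*$.

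*The null.* The last sentence of Lemma A.4 applies to all three models. Thus (5) holds for $\Pi=1+Q+Q^2/2$ with right-hand side $O(\delta_4^2)+o(\delta^2)$.

Take $R=[-x,x]^N$ with $2N\bar\Phi(x)=1$. Monomials with an odd exponent contribute zero, and the others satisfy (7). The surviving part of $Q+Q^2/2$ in the three models is, respectively,
$$\tfrac12\sum_j\mu_j^2\zeta_j^2,\qquad \tfrac12\sum_{j<k}\Sigma_{jk}^2\zeta_j^2\zeta_k^2,\qquad \tfrac1{72}\sum_j\chi_j^2\zeta_j^6.$$
Its contribution has a fixed sign and modulus at least $c\delta_*^2$. As $\delta_*>C_1\delta_4$, it dominates the remainder. ∎

### A.3 Proof of Theorem 3.3

Put $\varpi=Nn^{1-q/2}T^a$. We may assume that $\varpi$ is small, and $o(1)$ now refers to $\delta+\varpi\to0$. Then $L\asymp\log T$. Let $h=T^{-a/q}$, and redefine $\Gamma=\min(\delta^{-1/4},h^{-1/2})$, with $M=\lceil\log^2\Gamma\rceil$. We have $h\Gamma\sqrt\ell=o(1)$, $h\sqrt n\to\infty$, and $\Gamma^{-A}\le\delta^3$ for some fixed $A$.

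If $q\le3$, set $\chi_j=0$ and omit third-moment terms below. Lemma A.3 is unchanged.

*Truncation.* Fix a design in $\mathcal A$. Let $\eta_{ir}$ and $A_{kjr}$ denote $r$th coordinates, and put
$$a_{ir}=n^{-1/2}\max_j\sum_t\mathbf 1_{jt}|A_{t-i,j,r}|.$$
Then $a_{ir}\le Cn^{-1/2}$ and $\sum_{i,r}a_{ir}^2\le CN$. Replace $\eta_{ir}$ by zero when $|\eta_{ir}|>B_{ir}:=h/a_{ir}$. Replace $\xi_{jt}$ by zero when $|\xi_{jt}|>B:=h\sqrt n$. This changes $S$ with conditional probability at most
$$C\sum_{i,r}B_{ir}^{-q}+CNnB^{-q}\le C\varpi.$$

*Laplace transform.* We show that Lemma A.4 holds for the truncated vector, with the original $Q$ and an additional remainder $O(\varpi)$. We use the notation of Section B.4.

Let $\Lambda^\circ$ be the cumulant polynomial of $\eta_{11}$ containing the orders below $q$. Let $\Lambda_{ir}$ be the log-Laplace transform of the truncated $\eta_{ir}$. Truncation changes a moment of order $p<q$ by $O(B_{ir}^{p-q})$, and the truncated moments of order $p\ge q$ are $O(B_{ir}^{p-q})$. Hence
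$$\Lambda_{ir}(u)-\Lambda^\circ(u)=O(B_{ir}^{-q})\qquad\text{for }|u|\le c/B_{ir}.$$
Since $\sum_t\bar u_{tir}\le Cza_{ir}=o(1/B_{ir})$, Cauchy's estimates give
$$\Big\|\sum_{i,r}(\Lambda_{ir}-\Lambda^\circ)\Big(\sum_tu_{tir}\Big)\Big\|_*\le C\varpi.$$
So we may use $\Lambda^\circ$ in place of $\Lambda$, at the cost of adding a term of norm $O(\varpi)$ to $\mathcal H$.

It remains to check (12). Let $\psi_t=\sum_j\zeta_j\omega_{jt}\xi_{jt}$, and let $\bar\psi_t$ be its truncated version. Then $|\bar\psi_t|\le Ca_tB=o(1)$. For $1\le p<q$, Hölder's inequality gives
$$\mathbb E_X|\bar\psi_t^p-\psi_t^p|\le Ca_t^pB^{p-q}\le Ca_tB^{1-q}.$$
Expand $e^{D_t}$ through the orders below $q\wedge4$. Since $a_t^q\le a_tB^{1-q}$, this gives (12) with an additional error $O(a_tB^{1-q})$. These errors sum to $O(nB^{-q})=O(\varpi)$, which proves the claim.

*Conclusion.* Truncating and tilting changes the law of each $\eta_i$ by $o(1)$ in total variation. Indeed, truncation costs $O(\varpi)$, and the log second moment of the tilting density is $O(|\theta|_1^2/n+\varpi)$. The proof of Lemma A.5 needs only this fact, a moment of order above two, and the Laplace bound just proved. Steps 1–4 of Section A.1.3 therefore apply with an additional error $O(\varpi)$. ∎

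## B Proofs of the Technical Lemmas

### B.1 Proof of Lemma A.1

A finite endpoint $x$ of $R_j$ satisfies $\bar\Phi(|x|)\le p_j$. Use Mills' ratio for $|x|\le2\sqrt\ell$ and the Gaussian decay otherwise. This gives
$$(1+|x|)^{k-1}\phi(x)\le C\ell^{k/2}\bar p_j.$$
Since $\mathrm{He}_k\phi=-(\mathrm{He}_{k-1}\phi)'$, the first claim follows.

The coordinates outside the support of $\alpha$ contribute a factor at most $e^{r-\lambda}$ to $\mathcal E_{\zeta^\alpha}(R)$. Summing over supports gives $C\ell^{r/2}(1+\lambda)^re^{-\lambda}$, which proves the second claim.

Differentiating $\mathcal E_{\zeta^\alpha}(R^w)$ in $w$ replaces one factor by endpoint values of $\mathrm{He}_{\alpha_j}\phi$. These are $O(\ell^{(\alpha_j+1)/2}\bar p_j)$, with $\bar p_j$ computed for $R^w$. The same summation proves the third claim. ∎

### B.2 Proof of Lemma A.2

Let $r_0>6$ be an integer depending on $A$, to be chosen below. Let $\Psi_0=\sum_{|\alpha|<r_0}c_\alpha\zeta^\alpha$ be the Taylor polynomial of $\Psi$. Write $\mathcal E=\mathcal E_{\Psi_0}$, and let $P$ be the law of $W$.

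By Cauchy's estimate, $|c_\alpha|\le C\ell^{-|\alpha|/2}$. Likewise, the coefficients of $\Psi_0-\Pi$ are at most $C\ell^{-|\alpha|/2}\sup_{|\zeta|_1\le\sqrt\ell}|\Psi-\Pi|$. By Lemma A.1, it therefore suffices to prove $|P(R)-\mathcal E(R)|\le C\Gamma^{-A}$.

*Step 1: orthants.* Let $|J|=m\le M$, and let $O=\{x':x'_j>x_j\text{ for }j\in J\}$ with all $x_j\ge0$. Put $\theta_j=\min\{\max(x_j,1),2\sqrt\ell\}$ and $\zeta=\theta+\mathrm iy$. Condition (b) justifies Fourier inversion, which gives
$$(P-\mathcal E)(O)=(2\pi)^{-m}\int_{\mathbb R^J}e^{\zeta^\top\zeta/2-\zeta^\top x}\,(\Psi-\Psi_0)(\zeta)\prod_{j\in J}\zeta_j^{-1}\,dy.$$
For an absolute constant $C'$, we have $\theta_j^{-1}e^{\theta_j^2/2-\theta_jx_j}\le C'\{\bar\Phi(x_j)+1/N\}$.

Let $\varrho=|\zeta|_1/(\Gamma\sqrt\ell)$. By (a) and Cauchy's estimate along a ray, the homogeneous part of $\Psi$ of degree $r$ is at most $2\varrho^r$ in modulus. If $|y|_1\le\Gamma\sqrt\ell/2$, then $\varrho\le3/4$, so $|\Psi-\Psi_0|\le8\varrho^{r_0}$. Otherwise $\varrho\ge1/2$, so $|\Psi_0|\le C\varrho^{r_0}$, and (b) controls the integral of $\Psi$. Hence
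$$(2\pi)^{-m}\int e^{-|y|_2^2/2}|\Psi-\Psi_0|\,dy\le C(M/\Gamma)^{r_0}+e^{-M}\le C\Gamma^{-r_0/2}.$$
It follows that
$$|(P-\mathcal E)(O)|\le C\Gamma^{-r_0/2}\prod_{j\in J}C'\{\bar\Phi(x_j)+1/N\}.$$
The same holds after reflecting any coordinates. Boundaries have measure zero, because (b) implies that $W_J$ has a density.

*Step 2: joint exceedances.* Let $E_J=\{x:x_j\notin R_j\text{ for all }j\in J\}$. The indicator of $R_j^c$ is a signed sum of at most three functions. Each is either the indicator of a half-line $\{\pm x'>x\}$ with $x\ge0$ and $\bar\Phi(x)\le p_j$, or the constant one. The constant occurs only if $p_j\ge1/2$. Step 1 therefore gives, with an absolute constant $C_0$,
$$|(P-\mathcal E)(E_J)|\le C\Gamma^{-r_0/2}\prod_{j\in J}C_0\bar p_j\qquad\text{for }|J|\le M.$$
For $J$ of any size, only multi-indices supported in $J$ contribute to $\mathcal E(E_J)$. By Lemma A.1,
$$|\mathcal E(E_J)|\le C(1+|J|)^{r_0}\prod_{j\in J}\bar p_j\le C\prod_{j\in J}2\bar p_j.$$

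*Step 3: inclusion–exclusion.* Let $\lambda_*=2A\log\Gamma$, and suppose first that $\lambda\le\lambda_*+1$. Use Bonferroni's inequalities for $P$ and exact inclusion–exclusion for $\mathcal E$. This gives
$$\begin{aligned}|P(R)-\mathcal E(R)|&\le\sum_{|J|\le M}|(P-\mathcal E)(E_J)|+2\sum_{|J|\ge M}|\mathcal E(E_J)|\\&\le C\Gamma^{-r_0/2}e^{C_0(\lambda+1)}+Ce^{-M}e^{2e(\lambda+1)}.\end{aligned}$$
The right-hand side is $O(\Gamma^{-A})$ once $r_0\ge2A+4AC_0$.

Now suppose that $\lambda>\lambda_*+1$. Drop constraints one at a time to obtain $R'\supset R$ whose value of $\lambda$ lies in $[\lambda_*,\lambda_*+1]$. By Lemma A.1, both $\mathcal E(R)$ and $\mathcal E(R')$ are $O(\Gamma^{-A})$. The first case then gives $P(R)\le P(R')\le C\Gamma^{-A}$. ∎

### B.3 Proof of Lemma A.3

Let $\varphi_t$ be uniformly bounded deterministic functions supported on $[-1,1]$. By Assumption 3, $\varphi_t(x_{jt})$ has conditional mean $b_jg_{jt}(0)\int\varphi_t+O(b^2)$ and conditional variance $O(b)$ given $\mathcal F_{t-1}$. Freedman's (1975) inequality gives, for $1\le y\le n$,
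$$\mathbb P\Big(\Big|\sum_t\varphi_t(x_{jt})-b_j\sum_tg_{jt}(0)\int\varphi_t\Big|>C(nb+\sqrt{ny})\Big)\le2e^{-y}.\tag{8}$$

Next we control $G_j$. Martingale differences in $\mathbb R^N$ satisfy $\mathbb E|\sum_tD_t|_p^2\le(p-1)\sum_t\mathbb E|D_t|_p^2$ for $p\ge2$ (Pinelis, 1994). Apply this with $p=2\vee\log N$ to the differences
$$\mathbb E(g_{jt}(0)\mid\mathcal F_{t-1-k})-\mathbb E(g_{jt}(0)\mid\mathcal F_{t-2-k}),$$
whose maximum over $j$ has $L^2$ norm at most $\theta_k$. Summing over $k$ gives
$$\big\|\max_j|G_j-\mathbb EG_j|\big\|_2\le C(L/T)^{1/2}.\tag{9}$$
Thus $\min_jG_j\ge c$ outside an event of probability $CL/T$.

*Part (a).* The first bound follows from (8). Write $\mathsf N=\sum_t\mathbf 1_{jt}\mathbf 1_{k,t+m}$. If $m=0$ and $k\ne j$, iterated conditioning gives $\mathbb Ee^{\mathsf N}\le e^{CTb^2}$. If $m>0$, it gives
$$\mathbb E\exp\Big(\mathsf N-Cb\sum_t\mathbf 1_{jt}\Big)\le1,\qquad \mathbb E\exp\Big(Cb\sum_t\mathbf 1_{jt}\Big)\le e^{C'Tb^2}.$$
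By Cauchy–Schwarz, $\mathbb Ee^{\mathsf N/2}\le e^{CTb^2}$. The case $m<0$ is symmetric. Since $n\rho=Tb^2+L$, a union bound proves (a) outside an event of probability $T^{-3}$.

*Part (b).* Apply (8) with $y=CL$ to the one-sided functions $x^lK(x)$ and to the integrand of $\nu_j$. Then substitute into the definitions of $w_{jt}$ and $v_j$.

*Part (c).* The weights reproduce linear functions on each side of zero, so $|\mu_j|\le Cb^2\sum_t|\omega_{jt}|\le C(Tb^5)^{1/2}$. The bound on $\chi_j$ follows from (b) and from (8) applied to the integrand defining $\kappa$. For $\Sigma$, note that within the windows
$$|\operatorname{Cov}_X(e_{js},e_{kt})|\le C\mathbf 1\{s=t\}+C\sum_i|A_{s-i,j}|_2|A_{t-i,k}|_2.$$
The right-hand side is summable in $s-t$. The terms with $(j,s)=(k,t)$ contribute exactly $I$ to $\Sigma$, and the others contribute $O(\rho)$ by (a).

*The averaged variance.* Let $r_j$ be the autocovariance function of $\epsilon_{jt}$, and let $\bar\sigma_j=\mathbb E\tilde\sigma_j(0,\tilde\iota_1)$. By (a), (b) and Assumption 4(ii), on $\mathcal A$,
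$$\Sigma_{jj}-1=\frac{\bar\sigma_j^2}{G_j\nu_j}\,\mathsf U_j+O(\varsigma\rho),\qquad \mathsf U_j=\frac2{Tb_j}\sum_{s<t}K^*(x_{js})K^*(x_{jt})r_j(t-s).$$
Since $\int K^*=0$, we have $\mathbb E\{K^*(x_{jt})\mid\mathcal F_{t-1}\}=O(b^2)$. Also $\mathbb E|K^*(x_{js})|=O(b)$. Hence $\mathbb E\mathsf U_j=O(b^2)$.

We have $|\mathsf U_j|\le C\rho$ whenever (a) holds, and $|\mathsf U_j|\le CT$ always. Restricting the expectation to $\mathcal A$ thus costs $O(\rho L/T+T^{-2})$. By (9), replacing $G_j$ by $\mathbb EG_j$ costs $O(\rho\varsigma)$. All these terms are $O(\varsigma^2)$. ∎

### B.4 Proof of Lemma A.4

We first integrate out $\eta$. We then treat the resulting interaction between the latent variables as a perturbation of a complex product measure, in the spirit of the Mayer expansion (Ruelle, 1969).

Put $\bar e_t=\sum_j\zeta_j\omega_{jt}e_{jt}$ and $a_t=n^{-1/2}\sum_j|\zeta_j|\mathbf 1_{jt}$. Then $a_t\le zn^{-1/2}=o(1)$ and $\sum_ta_t\le Cz\sqrt n$. The coefficient of $\eta_{ir}$ in $\bar e_t$ is
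$$u_{tir}=\sum_j\zeta_j\omega_{jt}\sigma_{jt}A_{t-i,j,r}.$$
Given the design, it depends only on $\tilde\iota_t$. Its modulus is at most $\bar u_{tir}=Cn^{-1/2}\sum_j|\zeta_j|\mathbf 1_{jt}|A_{t-i,j,r}|$. By Assumption 2(ii) and Lemma A.3(a),
$$\sum_t\bar u_{tir}\le Czn^{-1/2},\qquad \sum_{i,r}\sum_{s\ne t}\bar u_{sir}\bar u_{tir}\le C\rho z^2=o(1).\tag{10}$$

Near zero, $\Lambda(u)=\log\mathbb Ee^{u\eta_{11}}=\sum_{p\ge2}\Lambda_pu^p$, with $\Lambda_2=1/2$ and $|\Lambda_p|\le C^p$. Integrating out $\eta$ gives
$$\mathbb E_Xe^{\sum_t\bar e_t}=\mathbb E_Xe^{\sum_tD_t+\mathcal H}=\Big(\prod_t\mathbb E_Xe^{D_t}\Big)\int e^{\mathcal H}\,d\mathsf m,\tag{11}$$
where
$$D_t=\sum_j\zeta_j\omega_{jt}\xi_{jt}+\sum_{i,r}\Lambda(u_{tir}),\qquad \mathcal H=\sum_{i,r}\Big\{\Lambda\Big(\sum_tu_{tir}\Big)-\sum_t\Lambda(u_{tir})\Big\}.$$
Here $\mathsf m=\bigotimes_t\mathsf m_t$, and $\mathsf m_t$ has complex density $e^{D_t}/\mathbb E_Xe^{D_t}$ with respect to the law of $\tilde\iota_t$. Each $\mathsf m_t$ has total mass one and is within $Ca_t\le1$ of that law in total variation norm.

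*The product.* We have $\mathbb E_Xe^{D_t}=\mathbb E_Xe^{\bar e_t}$, and the conditional $\psi_1$ norm of $\bar e_t$ is $O(a_t)$. Therefore
$$\log\mathbb E_Xe^{D_t}=\tfrac12\mathbb E_X\bar e_t^2+\tfrac16\mathbb E_X\bar e_t^3+O(a_t^4).\tag{12}$$
The remainders sum to $O(z^4/n)$. A mixed third moment requires two series to be in their windows at the same time. So Lemma A.3(a) gives
$$\sum_t\mathbb E_X\bar e_t^3=\sum_j\chi_j\zeta_j^3+O(\rho z^3n^{-1/2}).$$

*The interaction.* For a function $g$ of $(\tilde\iota_1,\dots,\tilde\iota_T)$, define $\|g\|_*=\inf\sum_l2^{m_l}\sup|g_l|$. The infimum is over decompositions $g=\sum_lg_l$ in which $g_l$ depends on at most $m_l$ of the variables. This norm is submultiplicative. It also satisfies $|\int g\,d\mathsf m|\le\|g\|_*$, because the variables absent from $g_l$ integrate to one and each of the others has total variation at most two.

Write $\mathcal H=\sum_{p\ge2}\mathcal H_p$, where
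$$\mathcal H_p=\Lambda_p\sum_{i,r}\ \sum_{t_1,\dots,t_p\text{ not all equal}}u_{t_1ir}\cdots u_{t_pir}.$$
By (10), $\|\mathcal H_p\|_*\le C^p\rho z^2(zn^{-1/2})^{p-2}$. Expanding the exponential gives
$$\int e^{\mathcal H}\,d\mathsf m=1+\int\mathcal H_2\,d\mathsf m+O(\rho z^3n^{-1/2}+\rho^2z^4).$$
Each term of $\mathcal H_2$ involves two latent variables. Replacing $\mathsf m$ by their original law therefore costs $O(\rho z^3n^{-1/2})$. Finally, $\mathbb E_X\mathcal H_2=\frac12\sum_{s\ne t}\mathbb E_X(\bar e_s\bar e_t)$.

Now take logarithms in (11). The quadratic terms add up to $\zeta^\top\Sigma\zeta/2$, and $\rho z^3n^{-1/2}\le(\rho^2+n^{-1})z^4$. Adding $\mu^\top\zeta$ proves the expansion. Under the conditions in the last sentence of the lemma, both $\mathcal H$ and the mixed third moments vanish. ∎

### B.5 Proof of Lemma A.5

By Assumption 2(ii), each series has a lag $k_j\le C$ with $|A_{k_j,j}|_2\ge c$. Let $D$ be the difference of two independent copies of $A_{k_j,j}^\top\eta_1$. The Rosenthal and Paley–Zygmund inequalities give
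$$\mathbb P(c\le|D|\le C)\ge c.\tag{13}$$
Put $\varphi_j(u)=\mathbb E\cos(uD)$.

Since $\int_0^1K^*=1$ and $\int_0^1xK^*=0$, the function $K^*$ is not constant on $(0,1)$. Fix a compact interval $I\subset(0,1)$ on which neither $K^*$ nor its derivative vanishes. Let $\mathcal S_j=\{s:x_{js}\in I\}$. By (8), we may assume that $|\mathcal S_j|\asymp n$ on $\mathcal A$. By Lemma A.3(b), for $s\in\mathcal S_j$,
$$\omega_{js}=c_jn^{-1/2}K(x_{js})(1-\vartheta_jx_{js}),\qquad c_j\asymp1,\quad \vartheta_j=K_1^+/K_2^++o(1),$$
and $|\omega_{js}|\asymp n^{-1/2}$.

*Step 1: tilting.* Condition on the design and on $(\tilde\iota_t)$, and tilt by $e^{\theta^\top S_J}$. The $\eta_i$ remain independent. The tilting density of each has log second moment $O(|\theta|_1^2/n)$, so each law changes by $o(1)$ in total variation.

Up to a constant, $y^\top S_J$ equals $\sum_iW_i$, where
$$W_i=\sum_{l\in J}\sum_sy_l\omega_{ls}\sigma_{ls}A_{s-i,l}^\top\eta_i.$$
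Let $\pi_i$ be the squared modulus of the tilted expectation of $e^{\mathrm iW_i}$. We will bound $\sum_i(1-\pi_i)$ from below.

*Step 2: isolated observations.* Choose $j\in J$ with $|y_j|=|y|_\infty>0$. For $s\in\mathcal S_j$ and $i=s-k_j$, write
$$W_i=y_j\big(\omega_{js}\sigma_{js}A_{k_j,j}^\top\eta_i+n^{-1/2}\mathsf r_s\big).$$
Under the untilted law of $\eta_i$,
$$\mathbb E|\mathsf r_s|\le C\sum_{l\in J}\ \sum_{s':(l,s')\ne(j,s)}\mathbf 1_{ls'}|A_{s'-i,l}|_2.$$

Discard $s$ if some pair $(l,s')$ in this sum has $\mathbf 1_{ls'}=1$ and $|s'-s|\le\rho^{-1/2}$. By Lemma A.3(a), this discards at most $CMn\rho^{1/2}=o(n)$ indices. For the remaining indices, Lemma A.3(a) and Assumption 2(ii) give $\sum_s\mathbb E|\mathsf r_s|\le CMn\rho^{1+\beta/2}$.

After discarding a further $o(n)$ indices, we therefore have $\mathbb E|\mathsf r_s|\le\rho^{1+\beta/3}$. Since $|y_j|\le F$, both $\mathbb E|\mathsf r_s|$ and $|y_j|n^{-1/2}\mathbb E|\mathsf r_s|$ are $o(1)$ for every retained $s$.

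*Step 3: low frequencies.* For a retained $s$, the symmetrization of $\sqrt n\,W_i/y_j$ satisfies (13) under the tilted law, with different constants. Hence there is $c_1>0$ such that $1-\pi_i\ge cy_j^2/n$ whenever $|y_j|\le c_1\sqrt n$. In this range, $\sum_i(1-\pi_i)\ge c|y|_\infty^2$.

*Step 4: high frequencies.* Suppose that $c_1\sqrt n<|y_j|\le F$. Define
$$h_{js\vartheta}(x)=K(x)(1-\vartheta x)\,\tilde\sigma_j(b_jx,\tilde\iota_s).$$
Put $u=c_jy_j/\sqrt n$, so that $c_2\le|u|\le T^3$ for some constant $c_2>0$. For a retained $s$, Steps 1 and 2 give
$$\pi_i=\varphi_j\big(u\,h_{js\vartheta_j}(x_{js})\big)+o(1).$$

Let $\Theta$ be a small fixed interval around $K_1^+/K_2^+$. By Assumption 4(ii), for $\vartheta\in\Theta$ the function $h_{js\vartheta}$ is Lipschitz and monotone on $I$, with slope of modulus between $c$ and $C$. A change of variables and (13) give
$$\int_I\{1-\varphi_j(u\,h_{js\vartheta}(x))\}\,dx\ge c\qquad\text{for all }|u|\ge c_2.$$

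Let $\mathcal B$ be the event that
$$\sum_{s\in\mathcal S_j}\{1-\varphi_j(u\,h_{js\vartheta}(x_{js}))\}\ge cn$$
for all $j$, all $\vartheta\in\Theta$ and all $c_2\le|u|\le T^3$, with $c$ small enough.

To bound the probability of $\mathcal B^c$, apply (8) conditionally on $(\tilde\iota_t)$, with its parameter $y$ equal to a small multiple of $n$. Do this on a grid of mesh $T^{-5}$ in $(u,\vartheta)$. The grid has polynomial size, and the Lipschitz continuity of $\varphi_j$ extends the bound to all parameter values. Thus
$$\mathbb P(\mathcal A\setminus\mathcal B)\le NT^Ce^{-cn}\le e^{-c'n}.$$
By Markov's inequality, we may remove an event of probability $O(1/T)$ from $\mathcal A$ so that $\mathbb P_X(\mathcal B^c)\le e^{-c'n/2}$ on what remains. On $\mathcal A\cap\mathcal B$, we obtain $\sum_i(1-\pi_i)\ge cn$.

*Step 5: conclusion.* Use $\prod_i\pi_i^{1/2}\le\exp\{-\frac12\sum_i(1-\pi_i)\}$ and integrate over $(\tilde\iota_t)$. This gives
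$$\big|\mathbb E_Xe^{(\theta+\mathrm iy)^\top S_J}\big|\le e^{-c\min(|y|_\infty^2,n)}\,\mathbb E_Xe^{\theta^\top S_J}+\big\{\mathbb E_Xe^{2\theta^\top S_J}\,\mathbb P_X(\mathcal B^c)\big\}^{1/2}.$$
The second term is needed only at high frequencies.

Lemma A.4 applies at $\theta$ and $2\theta$, because $4M\le\Gamma$. It bounds the two expectations by $2e^{|\theta|_2^2/2}$ and $2e^{2|\theta|_2^2}$. Since $|\theta|_2^2\le4M\ell=o(n)$, the second term is at most $e^{-cn}$. ∎
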